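# Computing Minimum Conflict-Based Transaction Reductions On the Fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Lipton reduction merges a step into a transaction when the step can no longer meet a conflict. Current methods estimate this by static analysis, because the exact answer seems to require the unreduced state space. We show that the reduced one suffices. Our explicit-state algorithm needs no analysis of thread interference and constructs a reduction with the minimum number of external states. Its running time is polynomial in the size of the smallest reduction (internal steps included), the number of threads, and a bound on the length of post-commit phases.

The result applies to programs in which each step accesses one shared cell. They may block and need not terminate. The minimum ranges over all reductions that justify their left and right movers by the absence of read/write conflicts, and whose post-commit phases do not pass a given set of local states. This set contains the blocking and nondeterministic local states and cuts all local cycles. If blocking statements are admitted to post-commit phases, no such algorithm exists unless P = NP.

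## 1 Introduction

A model checker for multi-threaded software spends much of its effort on interleavings that make no difference. Lipton's reduction [12] removes many of them. A sequence of right movers, one commit and a sequence of left movers may run as a single transaction, so threads interleave only in the *external* states between transactions.

The gain depends on how many movers are recognized. Günther, Laarman, Sokolova and Weissenbacher [8] observed that a step only has to commute with what the other threads can still do. They approximate this future with three heuristics, and Laarman [10] approximates it with stubborn sets. Both papers set the exact future aside, on the grounds that computing it would undo the reduction. Static analysis therefore still limits the result.

We show that exact movers can be had at polynomial overhead. Section 4.1 defines a class of reductions in which movers may depend on the exact future of each state, and transactions may end wherever the two-phase rule allows. The class has two restrictions: movers are justified by the absence of conflicts, and post-commit phases are non-blocking, deterministic and acyclic. For programs whose steps access one cell each, **one algorithm constructs a reduction with the fewest external states in this class, in time polynomial in the size of the smallest member, the number of threads and the post-phase length bound** (Theorem 1). It thus competes with every static analysis that yields reductions of this kind, however precise. For partial-order reduction (POR), a comparable guarantee is impossible unless P = NP [9].

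The algorithm assumes that steps move until it learns otherwise (Section 4.2). This raises two problems, which Section 4.3 solves.

The first is circularity: a wrong assumption might prune the very interleaving that refutes it. We show that if any assumption is wrong, then the reduced graph contains evidence against some assumption.

The second is cost. That evidence may lie deep in the graph, and wrong assumptions can multiply the states above it. We show that every external state we keep is an external state of the unknown optimum, followed by a few independent steps of each thread. Two different states with the same origin reveal a wrong assumption when compared, and this comparison does not require knowing the origin.

Section 5 shows that the restriction to non-blocking post-commit phases cannot be dropped. The results concern explicit-state search, and we have not implemented the algorithm.

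## 2 Motivating Examples

**Hash table.** Let $n$ threads insert distinct keys into the lockless hash table of [8]. The heuristics there recognize a failing compare-and-swap as a mover. A successful one remains a commit while other threads can still insert, so there are exponentially many external states. Indeed, [8] reports no gain on insertions. Yet if the probe sequences are disjoint, no conflict ever occurs and one external state suffices. Whether they are disjoint depends on the computed hash values.

**Closing a gate.** Let thread $j$ run `x = 1; open[j] = 0; x = 2`, where the writes to `x` race with other threads. Much later, some thread may execute `await open[j] == 1`. Closing the gate is a right mover, since nobody accesses a closed gate. It is not a left mover, so thread $j$ has to pause before it.

A search that has not yet seen the `await` pauses the thread one step too late. If the `await` is seen early on some branches and late on others, one external state can appear in up to $2^n$ variants, one for each set of prematurely closed gates. This is the second problem above.

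## 3 Preliminaries

A program has $n$ threads, with disjoint sets of *local states*, and a set of shared *cells*. A *state* $\sigma$ assigns a local state to each thread and a value to each cell. The initial state is $\sigma_0$. Safety means that certain local error states are unreachable.

A thread is a set of *events* $a=(q,g,u,u',q')$. This event is enabled if the thread is in $q$ and cell $g$ holds the *old value* $u$. It stores the *new value* $u'$ and moves the thread to $q'$, giving the state $\sigma\cdot a$. It is a *write* if $u\ne u'$ and a *read* otherwise. Loads, stores, compare-and-swap, locks and waiting on a cell all have this form, and local computation reads a dummy cell. Events are injective on states.

A *step* is a pair $(\sigma,a)$ with $a$ enabled in $\sigma$. A *path* is an executable sequence of events, and a *run* is a path from $\sigma_0$. A path is *solo* if all its events belong to one thread. It is *$i$-remote* if none belongs to thread $i$.

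States have finitely many enabled events. We count listing an enabled event, executing it and comparing two states as basic operations.

**Commutativity.** Two events *conflict* if they belong to different threads, access the same cell, and are not both reads. Events of different threads that do not conflict are *independent*. Independent events commute and neither enable nor disable each other.

We write $\pi\equiv\pi'$ if the two words are related by swaps of adjacent independent events, and we track occurrences of events through such swaps. Equivalent words are paths between the same states. A word is *conflict-free* if no two of its events conflict.

**Stops.** The program comes with a set of local states called *stops*. Events that leave other local states are *plain*. We require:

1. All events that leave a given non-stop access the same cell, and there is exactly one for each old value.
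2. A thread has no local path of more than $m$ plain events. In particular, plain events form no local cycle.

For example, take as stops the blocking, nondeterministic and final locations, together with a location feedback set as in [8]. Then $m$ is at most the size of a control flow graph. Choosing stops involves no reasoning about other threads.

The *plain run* of a thread from $\sigma$ is its unique maximal solo path of plain events.

## 4 Minimum Reduction

This section defines the reductions that we compete with and then presents the algorithm. All proofs are in Appendix A.

### 4.1 Exact Movers

**Definition 1 (exact movers).** A step $(\sigma,a)$ of thread $i$ is

- a *right mover* if no $i$-remote path from $\sigma\cdot a$ contains an event that conflicts with $a$;
- a *left mover* if $a$ is plain and no $i$-remote path from $\sigma$ contains such an event;
- a *both-mover* if it is both, and *heavy* if it is not a right mover.

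Locks need no special treatment. When a lock is used properly, nobody else accesses it while it is held, so acquiring it moves right and releasing it moves left.

We write $\sigma\Rightarrow X$ if a possibly empty path of both-movers, of any threads, leads from $\sigma$ into the set $X$.

**Definition 2 (reduction).** A set $X$ of *external* states is a *reduction* if $\sigma_0\Rightarrow X$ and the following holds. Every solo path from a state $x\in X$ that ends in a heavy step has a nonempty prefix $\alpha$ such that

1. all steps of $\alpha$ except possibly the last are right movers, and
2. $x\cdot\alpha\beta\Rightarrow X$ for some possibly empty path $\beta$ of left movers of the same thread.

The *size* $\|X\|$ is $|X|$ plus the number of steps on solo paths from $X$.

Here $\alpha$ is the pre-commit phase together with the commit, and $\beta$ is the post-commit phase. A reduction may commit early and may end a post-commit phase early. Classical reductions take no steps in $\Rightarrow$. For them, $\|X\|$ is at most the size of the reduced system with its internal steps.

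In particular, the external states of the instrumentation in [8] form a reduction whenever its feedback set contains the stops and its moving conditions exclude conflicts. The three heuristics of [8] are of this kind. Commutativity of conflicting events, such as two atomic increments, is not covered.

The algorithm records why a thread cannot be advanced. A thread is *L-stuck* in $\sigma$ if it has no left-moving step there. It is *R-stuck* if it has a plain step there and that step is heavy. It is *stuck* if either holds, that is, if it has no both-moving step. We call L and R the *sides*. Knowledge of a side travels backwards along remote paths.

**Lemma 1.** *Let $\zeta$ be a $j$-remote path from $\sigma$ to $\sigma'$, and let $j$ be stuck in $\sigma'$. If $j$ is at a stop, or $\zeta$ conflicts with the event of $j$ enabled in $\sigma$, then $j$ is L-stuck in $\sigma$. Otherwise $j$ is stuck in $\sigma$ on every side on which it is stuck in $\sigma'$.*

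### 4.2 Optimistic Exploration

The algorithm keeps a growing set $C$ of steps, called *commits*. Each commit $(\sigma,a)$ has a *tail*, which starts in $r=\sigma\cdot a$ and is *owned* by the thread of $a$. There is also an initial tail, which starts in $r=\sigma_0$ and has no owner.

A tail consists of a prefix $t_j$ of the plain run from $r$ of each thread $j$. At first, $t_j$ is the longest prefix that conflicts with no event in the plain runs of the other threads from $r$. Later it may be shortened. A tail is therefore conflict-free. We execute it thread by thread, with the owner first, and call its final state a *node*.

The algorithm maintains the following invariant.

> **(Inv)** Every commit is heavy. At the end of every tail, each thread is stuck on a recorded side, and the side of the owner is L.

The graph $G$ starts as the initial tail. To *expand* a node $v$, we explore the solo paths of each thread from $v$, without continuing past a commit, and attach to each commit its tail. Nodes with the same state are identified. All other vertices are private to their solo search or tail. The graph is *complete* if all its nodes are expanded.

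Every path in $G$ is a path of the program. Each edge carries a *claim*, which may be false:

| Edge | Position | Claim |
|---|---|---|
| pre | in a solo search, not in $C$ | right mover |
| commit | in a solo search, in $C$ | none |
| post | in a tail, by the owner | left mover |
| cross | in a tail, by any other thread | both-mover |

### 4.3 Refinement

**Hits.** The first test looks for conflicts that $G$ has overlooked. A *probe* of thread $i$ is a pair $(v,\delta)$ of a node and a word of events of $i$. There are two kinds.

- For each pre edge in the solo search of $i$ from $v$, we take one fixed path $\delta$ of pre edges from $v$ that ends with this edge.
- For each tail in $G$ that ends in $v$, we take every nonempty suffix $\delta$ of its part $t_i$.

A local state $q$ *threatens* an event $a$ *on the left* if some event leaving $q$ conflicts with $a$ and has the same old value as $a$. It threatens $a$ *on the right* if some event leaving $q$ conflicts with $a$ and its old value is the new value of $a$.

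**Definition 3 (hit).** A *hit* for a probe $(v,\delta)$ of thread $i$ is a possibly empty path $\gamma$ in $G$ from $v$ such that

1. all edges of thread $i$ on $\gamma$ are cross edges,
2. no event of $\gamma$ conflicts with $\delta$, and
3. some local state at the end of $\gamma$ threatens an event $a$ of $\delta$, on a side on which $a$ is claimed to move.

To refine by a hit, we add the step of $a$ to $C$ if it is a pre edge. Otherwise we cut $t_i$ just before $a$. Breadth-first search finds a shortest hit over all probes.

**Comparisons.** The second test uses a set $K$ of states that have been nodes, stored with their recorded sides. For each node $v$ of $G$, fix a shortest path $\rho_v$ in $G$ from the start to $v$. The *window* of thread $j$ consists of its events on $\rho_v$ after its last commit edge, or of all its events if it has no commit edge there. These events lie in tails and are plain.

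**Definition 4 (comparison).** Let $v$ be a node, and let $w\in K$ have local states $w_1,\dots,w_n$. We *compare* $v$ with $w$ as follows.

1. For each thread $j$ whose window contains an event leaving $w_j$, delete that event and all later events of $j$ from $\rho_v$. Give up if nothing is deleted or the result is not a run.
2. Extend this run by advancing each thread $j$ in turn along its plain run until it is in $w_j$. Give up unless this succeeds and ends in $w$.
3. Take the first tail on $\rho_v$ that lost events, and let $v^-$ be its end without them. The rest of the extended run leads from $v^-$ to $w$. It is remote for each thread that lost events in this tail, so Lemma 1 gives each such thread a side in $v^-$.
4. Give up if the owner is one of these threads and receives side R. Otherwise shorten the tail so that it ends in $v^-$.

Whenever a tail is shortened, the sides of its unshortened threads are updated by Lemma 1, along the removed events.

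**Lemma 2.** *New tails satisfy (Inv). Refining by a shortest hit or by a comparison preserves (Inv).*

The next lemma resolves the circularity.

**Lemma 3.** *If $G$ is complete and has no hit, then all its claims are true, and every reachable local state occurs in $G$.*

The last lemma controls the cost. Let $x$ be a state and $p\in\{0,\dots,m\}^n$. Suppose that the plain run of each thread $j$ from $x$ has at least $p_j$ events, and that these prefixes together are conflict-free. We write $x+p$ for the state that they lead to.

**Lemma 4.** *Let $X$ be any reduction, and suppose that $G$ has no hit. Every node $v$ of $G$ has a representation $v=x+p$ with $x\in X$ and the following property. If $K$ contains a state $w=x+p'$ with $p'_j<p_j$ for some $j$, then comparing $v$ with $w$ shortens a tail.*

### 4.4 Reduction

The algorithm starts with $C=K=\emptyset$. It repeatedly executes the first applicable rule below and ends when none applies. To *restart* means to reset $G$ to the initial tail, while keeping $C$, $K$ and all tails.

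| Rule | Condition | Action |
|---|---|---|
| R1 | $G$ has a hit | refine by a shortest hit and restart |
| R2 | comparing some node with some $w\in K$ shortens a tail | shorten it and restart |
| R3 | some node is not in $K$ | add one such node to $K$ |
| R4 | some node is not expanded | expand one such node |

**Theorem 1.** *Consider a program as in Section 3 that has a reduction of finite size. The algorithm terminates, its final nodes form a reduction, and the local states in its final graph are exactly the reachable ones. Moreover, for every reduction $X$:*

1. *the final graph has at most $|X|$ nodes;*
2. *at most $(nm+1)|X|$ distinct states are ever expanded;*
3. *the number of basic operations is bounded by a fixed polynomial in $n$, $m$ and $\|X\|$.*

The algorithm does not know $X$, so the bounds hold for all reductions at once.

## 5 Blocking Post Phases

A blocking statement may happen to be enabled and free of future conflicts, and it is tempting to run it in a post-commit phase. Widen the definition of left movers by admitting, besides plain events, any event that is the only one leaving its local state. Call the resulting reductions *wide*.

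**Theorem 2.** *Unless P = NP, no algorithm decides safety in time polynomial in the length of the program and the size of its smallest wide reduction. This holds already for programs given by explicit lists of events, with $m=3$.*

Non-blocking post-commit phases are a classical requirement for soundness [11, 12]. Theorem 2 shows that they also matter for finding the best reduction efficiently.

## 6 Related Work

Flanagan and Qadeer [6] introduced dynamic phases for transactions. Günther et al. [8] added monotone moving conditions, and Laarman [10] derived left and right movers from stubborn sets. Laarman also shows that the best such choice is tractable, relative to statically computed commutation and enabling relations. Definition 1 replaces these estimates with the exact future, and Theorem 1 minimizes over whole reduced systems.

The idea of checking the hypotheses of a reduction on the reduced system is due to Stoller and Cohen [14], who check a given synchronization discipline. Lemma 3 follows this idea without assuming a discipline. Blum and Gibson [3] add preemption points at observed races until a stateless search converges. Cartesian POR [7] also builds transactions from observed conflicts. To our knowledge, none of these methods bounds its work in terms of the best reduction.

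Dynamic POR [5] detects conflicts during the search. Its stateful versions [15, 16] propagate them through the explored graph, much as our hits do. Optimal dynamic POR [1] minimizes the number of explored executions, which can be exponential in the number of states. Our cross edges resemble the eager execution of safe steps in two-phase POR [13] and in confluence reduction [2].

Herbreteau et al. [9] prove that, with blocking operations, stateful POR cannot efficiently come within a polynomial of the optimum unless P = NP. Theorem 2 also draws its hardness from blocking. Theorem 1 is consistent with their result, because it competes with transaction reductions only, and POR can be exponentially smaller [10]. Enea et al. [4] study a different question, the soundness of given atomic blocks in parameterized programs, and show it to be coNP-hard with locks.

## 7 Conclusions

For single-cell steps, conflict-based movers, and non-blocking, deterministic, acyclic post-commit phases, the best dynamic reduction can be computed with polynomial overhead. The reduced graph contains the evidence needed to validate its own movers, and comparing its states keeps the search small until that evidence is found.

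We have not tried to lower the degree of the polynomial. It remains open whether nondeterministic post-commit phases can be admitted, and whether a symbolic model checker can offer a similar guarantee.

## A Minimum Reduction

This appendix proves the results of Sections 4 and 5. We first relate arbitrary runs to a reduction, then justify the two tests, and finally count. For a word $\tau$, we write $\tau_j$ for its projection on thread $j$.

### A.1 Moving Steps

*Proof of Lemma 1.* A thread at a stop has no left mover. Otherwise let $a$ be the event of $j$ enabled in $\sigma$. If $\zeta$ conflicts with $a$, then $\zeta$ shows that $(\sigma,a)$ is not a left mover. If it does not, then $a$ is also the event of $j$ in $\sigma'$, and $\zeta$ also leads from $\sigma\cdot a$ to $\sigma'\cdot a$. Prefixing $\zeta$ to a conflicting remote path transfers either side. ∎

By contraposition, a left mover remains one along remote paths. Call a step *closing* if its thread is L-stuck in its target state.

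**Lemma 5.**

*(a) Let $(\sigma,c)$ be a left mover of thread $k$, and let $\pi$ be a path from $\sigma$. If $k$ occurs in $\pi$, then $\pi\equiv c\pi'$ for some $\pi'$. Otherwise $\pi c$ is a path and $\pi c\equiv c\pi$.*

*(b) If all steps of thread $j$ on a path are right movers, then none of them conflicts with a later event of the path.*

*(c) Swap adjacent independent events $bc$ on a path into $cb$. Then $c$ stays heavy if it was heavy, and closing if it was closing. The step $b$ stays a right mover if it was one. If $c$ is a left mover in the source state of $b$, then $b$ also stays heavy if it was heavy, and closing if it was closing.*

*Proof.* (a) The longest $k$-remote prefix of $\pi$ is independent of $c$. After it, $c$ is enabled, and it is the only enabled event of $k$ because it is plain.

(b) The last step of $j$ is followed by a remote path, so it is independent of that path. Delete the step and repeat.

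(c) Let $\sigma$ be the source of $b$. The event $b$ leads from the new target of $c$ to the old one. Together with Lemma 1, this gives the claims for $c$. Likewise, $c$ leads from the old target of $b$ to the new one, so $b$ stays a right mover.

Now let $c$ be a left mover in $\sigma$, and hence in $\sigma\cdot b$. Let $j$ be the thread of $b$. By (a), every $j$-remote path from $\sigma\cdot b$ yields one from $\sigma\cdot bc$ with the same events, except possibly $c$. But $c$ conflicts neither with $b$ nor with an event of $j$ enabled in $\sigma\cdot b$. So the conflicts that make $b$ heavy or closing survive. If $j$ is at a stop, then $b$ is closing in both positions. ∎

**Lemma 6.** *Let $X$ be a reduction.*

*(a) For every reachable $\sigma$, there are $x\in X$, a path $\varepsilon$ of left movers from $\sigma$, and a path $\tau$ of right movers from $x$, such that $\sigma\cdot\varepsilon=x\cdot\tau$.*

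*(b) Let $\rho\kappa$ be a run at whose end all threads are stuck. Suppose that $\kappa$ is conflict-free, and that the last step in $\rho$ of each thread occurring in $\rho$ is closing. Then $\rho\kappa\equiv\gamma\tau$, where $\gamma$ ends in $X$, $\tau$ is conflict-free, and $\tau$ contains no event that is a heavy step of $\rho$.*

*Proof.* For (a), let $\rho$ be a run to $\sigma$ and let $\kappa$ be empty. In both cases we consume $\rho\kappa$ from the left. We keep a current state and a *remainder*, which is the unconsumed path from that state. Its events from $\rho$ precede its events from $\kappa$.

To *absorb* a left mover of the current state, we move it to the front of the remainder by Lemma 5(a) and consume it. If its thread does not occur in the remainder, we first append it.

Begin by absorbing the both-movers that lead from $\sigma_0$ into $X$. Then repeat the following round, as long as the $\rho$-part of the remainder has a heavy step.

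Let $e$ be the first such step and $i$ its thread. All earlier steps are right movers. Apply Lemma 5(b) to the prefix ending in $e$, for each thread other than $i$. It allows us to move the events of $i$, up to and including $e$, to the front. They form a solo path from the current state $x\in X$, and $e$ is still heavy by Lemma 5(c). Definition 2 provides $\alpha$, $\beta$ and a path of both-movers into $X$. Consume $\alpha$, and then absorb $\beta$ and these both-movers.

Each round shortens the remainder, so the process ends in some $x\in X$ with a remainder $\tau$ whose $\rho$-part consists of right movers. Every appended event is a left mover where it is appended, by Lemma 1. These events form $\varepsilon$, which proves (a).

For (b), two properties of the $\rho$-part of the remainder hold between rounds:

- every step that was originally heavy is still heavy;
- if a thread has a heavy step in this part, then its last step in this part is closing.

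Both hold initially. Absorbing preserves them by Lemma 5(c). When the events of $i$ move to the front, they stay heavy or closing if they were so. The steps that they pass are right movers and remain so. If another thread has a heavy step, that step lies after $e$, so the last step of that thread is not touched. Thus the rounds preserve both properties.

Next we show that nothing is appended. The last $\rho$-step of $i$ is closing at the start of a round, and it can only move earlier while $\alpha$ and $\beta$ are consumed. If it is consumed, then $i$ is L-stuck in the current state, so $\beta$ ends there. Further, a thread that does not occur in the remainder is stuck in the current state by Lemma 1, so it has no both-mover to absorb. Hence $\rho\kappa\equiv\gamma\tau$, where $\gamma$ is the consumed word.

Write $\tau=\tau'\kappa'$ for the two parts of the final remainder. By the first property, $\tau'$ contains no originally heavy step. The word $\kappa'$ is conflict-free. For each thread $j$, we may therefore drop its events from $\kappa'$ and apply Lemma 5(b). This shows that no event of $\tau'_j$ conflicts with a later event of $\tau$. So $\tau$ is conflict-free. ∎

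**Corollary 1.** *For every reduction $X$, the solo paths of one thread from a reachable state contain at most $\|X\|+m$ distinct steps.*

*Proof.* Let $f(\sigma)$ be this number for thread $i$, and take $\sigma\cdot\varepsilon=x\cdot\tau$ from Lemma 6(a).

A left mover $c$ of another thread is injective and independent of all solo paths of $i$, so executing it does not decrease $f$. Executing a left mover of $i$ decreases $f$ by at most one, and $\varepsilon$ has at most $m$ of those. Hence $f(\sigma)\le m+f(x\cdot\tau)$.

By Lemma 5(b), $\tau\equiv\tau_i\mu$, where $\mu$ is independent of every solo path $\alpha$ of $i$ from $x\cdot\tau$. So $\tau_i\alpha$ is a solo path from $x$, and $x\cdot\tau\alpha=(x\cdot\tau_i\alpha)\cdot\mu$. This gives $f(x\cdot\tau)\le f(x)\le\|X\|$. ∎

### A.2 Refinement

**Lemma 7.** *Let $\gamma$ be a path in $G$ on which all edges of thread $i$ are cross edges. If one of them conflicts with a later event of $\gamma$, then $G$ has a hit that is shorter than $\gamma$.*

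*Proof.* Let $c$ be the first event that conflicts with an earlier edge of $i$, and let $a$ be the last such edge before $c$. Tails are conflict-free, so $\gamma$ reaches the end $v$ of the tail of $a$ before it executes $c$. Let $\delta$ be the suffix of $t_i$ that starts with $a$.

Nobody writes the cell of $a$ between $a$ and $c$. A write by another thread would contradict the choice of $c$, and a write by $i$ would contradict the choice of $a$. So the local state that $c$ leaves threatens $a$ on the right. By the choice of $c$, the part of $\gamma$ from $v$ to just before $c$ does not conflict with $\delta$. It is a hit for $(v,\delta)$. ∎

*Proof of Lemma 2.*

**New tails.** At the end of a new tail, thread $j$ is at a stop, or the next event $a$ of its plain run conflicts with an event $b$ in the plain run of some thread $k$. In the second case $b$ is not in $t_k$. Each part of the tail is independent of the entire plain runs of the other threads. So at the end of the tail, $a$ is enabled and the rest of the plain run of $k$ is executable. Thus $j$ is L-stuck in both cases.

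**Hits.** Let $\gamma$ be a shortest hit, for the probe $(v,\delta)$ of thread $i$, and let $a$ be the threatened event. By Lemma 7, no event of $i$ on $\gamma$ conflicts with a later one. Erasing these events therefore leaves an $i$-remote path $\gamma'$ from $v$, which brings the other threads to the same local states.

Let $\sigma$ be the source of $a$ when $\delta$ is executed from $v$ (for a pre probe) or is placed last in its tail (for a tail probe). Since $\gamma'$ is independent of $\delta$, it is a path both from $\sigma$ and from $\sigma\cdot a$. It does not write the cell of $a$. So the threatening event is enabled after $\gamma'$, starting from $\sigma$ for a left threat and from $\sigma\cdot a$ for a right threat. Hence $(\sigma,a)$ is not a mover on that side.

For a pre probe, the new commit is therefore heavy. For a tail probe, $\sigma$ is the new end of the tail, and $i$ is stuck there on the threatened side. If $i$ is the owner, this side is L.

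**Comparisons.** The shortened threads receive correct sides in step 3 of Definition 4, and step 4 ensures side L for a shortened owner.

After either kind of shortening, the removed events form a path from the new end of the tail to the old one. This path is remote for each unshortened thread. Lemma 1 gives such a thread a correct side, and turns side L into side L. ∎

### A.3 Validation on the Reduced Graph

Say that a claim *fails within $d$* if a remote path of at most $d$ events refutes it.

**Lemma 8.** *Let $G$ be complete, and suppose that no claim fails within $d$. Let $s$ be a node or a vertex of a tail, let $\pi$ be a path of the program from $s$ with at most $d$ events, and let $j$ be a thread. Then $G$ has a path $\gamma$ from $s$ that brings $j$ to the same local state as $\pi$ does. Every pre or commit edge of $\gamma$ is an event of $\pi$.*

*Proof.* We use induction on the length of $\pi$, and then on the distance from $s$ to the end of its tail. If $j$ does not occur in $\pi$, take the empty path.

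Suppose that $s$ has an outgoing tail edge $c$, of thread $k$. It is claimed to move left. The proof of Lemma 5(a) inspects only a prefix of $\pi$, so it applies here. Either $\pi\equiv c\pi'$, or $k$ does not occur in $\pi$ and $\pi$ is a path from $s\cdot c$. In the second case $k\ne j$. Follow $c$, and continue with $\pi'$ or $\pi$ respectively.

Now suppose that $s$ is a node. Let $\tau$ be the longest conflict-free prefix of $\pi$ such that each $\tau_k$ is a path of pre edges from $s$. If $\tau=\pi$, follow $\tau_j$.

Otherwise let $e$ be the next event of $\pi$, and let $i$ be its thread. For $k\ne i$, write $\tau\equiv\tau_k\mu$. Then $\mu e$ is a $k$-remote path of at most $d$ events from $s\cdot\tau_k$. It is independent of the last edge of $\tau_k$, whose claim does not fail within $d$. So it is also a path from the source of that edge. Continuing backwards, it is independent of all of $\tau_k$.

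Hence $\tau e$ is conflict-free, and $\tau_i e$ is a solo path from $s$. By the maximality of $\tau$, the edge $e$ is a commit. We have $\pi\equiv\tau_i e\pi'$. Follow $\tau_i e$ into its tail and continue with $\pi'$. ∎

*Proof of Lemma 3.* Suppose that some claim is false. Among all claims, take a shortest refuting path $\pi b$, and let $d=|\pi|$. No claim fails within $d$. Let $a$ be the refuted edge, $i$ its thread, and $j$ the thread of $b$. Then $b$ conflicts with $a$ and $\pi$ does not. So the local state $q$ that $b$ leaves threatens $a$ on the refuted side. We construct a hit in three steps.

**Choosing the probe.** If $a$ is a pre edge, take its probe $(v,\delta)$ and put $s=v$. Going backwards along $\delta$, as in Lemma 8, shows that $\pi$ is independent of $\delta$ and is a path from $s$.

If $a$ lies in a tail, let $v$ be the end of that tail, let $\delta$ be the suffix of $t_i$ that starts with $a$, and let $s$ be the vertex just after $\delta$. As $\pi$ is independent of $a$, it is a path from the target of $a$. The remaining edges of $\delta$ are claimed to move left. Going forwards along them shows that $\pi$ is independent of $\delta$ and is a path from $s$.

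**Reaching $q$.** Lemma 8 gives a path $\gamma$ in $G$ from $s$ that brings $j$ to $q$. Thread $i$ does not occur in $\pi$, so it has no pre or commit edge on $\gamma$. All its edges on $\gamma$ are therefore cross edges.

In the tail case, $\gamma$ might end before $v$. Suppose that $j$ then leaves $q$ within this tail, by an event $c$. Since $c$ is plain, it accesses the cell of $b$, which is the cell of $a$. The tail is conflict-free and contains both $a$ and $c$, so it never writes this cell. Then $a$ and $c$ read the same value, and $c$ is the only event leaving $q$ with that old value. This contradicts the fact that $q$ threatens $a$. So $j$ stays in $q$, and we may extend $\gamma$ to $v$.

After dropping the part before $v$, we may assume in all cases that $\gamma$ starts in $v$.

**Finding the hit.** If no event of $\gamma$ conflicts with $\delta$, then $\gamma$ is a hit. Otherwise let $c$ be the first event that does, let $q'$ be the local state that it leaves, and let $g$ be its cell. The event $c$ is not in $\pi$, so it lies in a tail and is plain. The part of $\gamma$ before $c$ satisfies conditions 1 and 2 of Definition 3. It also satisfies condition 3:

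- If $\delta$ writes $g$, then $q'$ threatens that write on both sides, because $q'$ has an event on $g$ for every old value.
- Otherwise $\delta$ only reads the value that $g$ has in $v$, and $c$ is a write. No thread other than $i$ writes $g$ on $\gamma$ before $c$, by the choice of $c$. Nor does $i$, by Lemma 7. So the old value of $c$ is the value that $\delta$ reads, and $q'$ threatens this read on both sides.

Every event of $\delta$ carries a claim, so $G$ has a hit. This contradiction shows that all claims are true.

Lemma 8 now holds for every $d$. Applied at the start of the initial tail, it shows that every reachable local state occurs in $G$. ∎

### A.4 Minimum Reduction Theorem

*Proof of Lemma 4.*

**The representation.** For each thread, take its cross edges on $\rho_v$ that follow all its other edges. By Lemma 7, none of them conflicts with a later event. Moving them to the end gives $\rho_v\equiv\rho\kappa$, with $\kappa$ conflict-free.

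The last event of a thread in $\rho$ is a commit or post edge after which the thread takes no further step in the tail it owns. By (Inv) and Lemma 1, this step is closing on $\rho_v$. The events of $\rho$ have only moved earlier, so heavy and closing steps stay so, by Lemma 5(c). All threads are stuck in $v$.

Lemma 6(b) now gives $\rho_v\equiv\gamma\tau$, where $\gamma$ ends in some $x\in X$ and $\tau$ is conflict-free. Moreover,

$$\tau \text{ contains no commit edge and no heavy post edge of } \rho_v. \tag{$*$}$$

So each $\tau_j$ is a suffix of the window of $j$ and consists of plain events. Since $\tau$ is conflict-free, $\tau_j$ is a solo path from $x$, and hence a prefix of the plain run of $j$ from $x$. With $p_j=|\tau_j|$, we obtain $v=x+p$.

**The comparison.** Let $w=x+p'\in K$, with $p'_j<p_j$ for at least one $j$. We determine what step 1 of Definition 4 deletes.

- If $p'_j<p_j$, then event number $p'_j+1$ of $\tau_j$ leaves $w_j$. It is the only such event in the window, because plain events form no cycle.
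- If $p'_j\ge p_j$, then a possibly empty path of plain events leads from the local state of $j$ in $v$ to $w_j$. An event in the window that leaves $w_j$ would close a cycle of plain events, so there is none.

Thus exactly the last $\max(p_j-p'_j,0)$ events of each thread $j$ are deleted. Erasing the same occurrences from both sides of $\rho_v\equiv\gamma\tau$ preserves the equivalence. As $\tau$ is conflict-free, the result is a run that ends in $x+\min(p,p')$, where the minimum is componentwise. The events that define $x+p'$ are conflict-free too, so step 2 reaches $w$.

Suppose that step 4 gives up. Then the first deleted event $a$ of the owner is heavy in $v^-$. On $\rho_v$, this event precedes the parts of the other threads in its tail. What is left of those parts is a remote path, independent of $a$, from the source of $a$ to $v^-$. By Lemma 1, $a$ is a heavy post edge of $\rho_v$. Since $a$ lies in $\tau$, this contradicts $(*)$. So the tail is shortened. ∎

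*Proof of Theorem 1.* By Lemma 2, (Inv) always holds. Fix a reduction $X$.

**The size of $K$.** When R3 adds a node $v$ to $K$, neither R1 nor R2 applies. Label $v$ with a pair $(x,p)$ from Lemma 4. If an earlier element of $K$ has the label $(x,p')$, then $p\le p'$ componentwise, because R2 does not apply. The two states differ, so $p\ne p'$. For a fixed $x$, the sum $\sum_j p_j$ therefore decreases strictly, and it lies between $0$ and $nm$. Hence $|K|\le(nm+1)|X|$. Only elements of $K$ are expanded, which proves item 2.

**Running time.** Let $\ell=\|X\|+m$. By Corollary 1, the solo searches from $K$ contain at most $n\ell|K|$ distinct steps. This also bounds the number of commits. Each tail has at most $nm$ events, so it is shortened at most $nm$ times. Every restart adds a commit or shortens a tail. The number of restarts is thus at most

$$(n\ell|K|+1)(nm+1).$$

Between restarts there are at most $|K|$ expansions, and $G$ has $O(n\ell|K|(nm+1))$ edges. There is at most one probe per edge, and each needs one graph search. Each comparison replays one path of $G$ and at most $nm$ further events. This proves item 3, and termination follows by taking $X$ of finite size.

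**Correctness.** The final graph is complete and has no hit. All its states are reachable. By Lemma 3, its claims are true and it contains every reachable local state.

The initial tail consists of both-movers. Since pre edges are right movers, a solo path from a node that ends in a heavy step contains a commit. Its prefix up to the first commit serves as $\alpha$ in Definition 2. The post edges of that commit's tail serve as $\beta$, and the cross edges are both-movers that lead to a node. So the nodes form a reduction.

**Minimality.** All final nodes belong to $K$. Represent each of them by Lemma 4, applied to the final graph. Suppose that two distinct nodes are represented as $x+p$ and $x+p'$ with the same $x$. After exchanging them if necessary, $p'_j<p_j$ for some $j$. Then R2 applies, a contradiction. So there are at most $|X|$ nodes, which proves item 1. ∎

### A.5 Blocking Post Phases

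*Proof of Theorem 2.* Given a CNF formula $\varphi$, we build a program with a mailbox cell `box`, initially closed, and cells `y` and `f`, initially 0. It has the following threads.

- Thread $A$ executes the three plain writes `box = idle; y = 1; f = 1`.
- For each literal $\lambda$, thread $T_\lambda$ waits until the mailbox holds $\mathrm{ping}(\lambda)$ or $\mathrm{kill}(\lambda)$, and resets it to idle in the same event. After a ping, it is back in its waiting state. After a kill, it returns there through the single event `await f == 1`.
- Thread $B$ sends messages. Each send is one event, which requires an idle mailbox and stores the message. For each variable, $B$ sends a kill to one of the two literals. Then, for each clause, it sends a ping to one of the literals of that clause. It does not remember its choices. Finally it waits for an idle mailbox, reads `y`, and enters its error state if the value is 0.

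Only the writes of $A$ and the final read of $B$ are plain, so $m=3$.

While `f` is 0, a killed thread answers no ping. So $B$ can reach its final read with `f` still 0 if and only if it can leave alive a satisfying set of literals. Since $A$ writes `y` before `f`, the program is unsafe if and only if $\varphi$ is satisfiable.

Let $\varphi$ be unsatisfiable. Let $X$ consist of $\sigma_0$ and all reachable states in which $A$ has finished and every $T_\lambda$ is waiting for a message. We check that $X$ is a wide reduction.

In $\sigma_0$ only $A$ can move, and its first write serves as $\alpha$. The write to `y` is then a left mover, because no remote path reaches the read of `y`. The write to `f` is a left mover, because no remote event on `f` is enabled while `f` is 0. These two writes form $\beta$ and lead into $X$.

In the other states of $X$, the first step of any thread serves as $\alpha$. If that step receives a kill, then $\beta$ is the following `await`. It is enabled, and it is a left mover in the wide sense because nobody writes `f` any more. In all other cases $\beta$ is empty.

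A state of $X$ other than $\sigma_0$ is determined by the mailbox and the local state of $B$. Solo paths from $X$ have at most three events. So $\|X\|$ is bounded by a fixed polynomial in $|\varphi|$.

An algorithm as in the theorem would therefore finish within a fixed polynomial time whenever $\varphi$ is unsatisfiable. Run it for that long. If it finishes, its answer decides $\varphi$. If it does not, $\varphi$ is satisfiable. This gives P = NP. ∎
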